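# Robust Subsampling with Maximal Breakdown Point for Arbitrary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The breakdown point of a classical subsampling quantile is limited by that of the statistic, and it deteriorates for small blocks and extreme levels. We construct a subsampling quantile with breakdown point at least $(\lfloor (n-d)/2\rfloor+1)/n$, at every block size and level, for every real symmetric statistic defined on samples of size $d$ or more. No equivariant procedure does better in location and regression models. For iid data, the new quantile equals the classical one with probability tending to one, provided that the statistic has a limit law at a known, at least polynomial, rate. For asymptotically linear statistics with finite asymptotic variance, a refinement gives consistent critical values under any prespecified number $o(n)$ of adversarial outliers. Under moment and remainder conditions, confidence intervals keep their asymptotic level and length under polynomially many outliers. With a restriction on the block size, this also holds for degenerate second-order statistics. The exponents cannot be improved under our conditions.

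**Keywords:** Subsampling, breakdown point, adversarial contamination, pseudo-values.

**JEL:** C12, C14, C15.

## 1 Introduction

Subsampling gives valid inference under little more than the existence of a limit law (Politis and Romano, 1994). It is therefore a standard remedy when the bootstrap is inconsistent, as it is for a squared mean (Datta, 1995) or a parameter on a boundary (Andrews, 2000).

Resampling quantiles are, however, sensitive to outliers. Singh (1998) computes their breakdown point for the bootstrap, and Salibian-Barrera and Zamar (2002) propose a robust bootstrap for regression. Our starting point is Camponovo, Scaillet and Trojani (2012), henceforth CST. Their Theorem 2 expresses the breakdown point of a subsampling quantile through the level $t$, the block size $m$ and the breakdown point $b$ of the statistic. It is small unless the statistic is robust, the level moderate and the blocks large. Their remedy covers smooth M-estimators with bounded estimating function, and its breakdown point, given for MM-regression in their Theorem 14, still depends on $t$, $m$ and $b$. Camponovo, Scaillet and Trojani (2016) give bounds for time series. We remove the dependence on all three quantities. We also ask when contaminated quantiles are correct, and not merely finite.

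A related literature robustifies point estimators by aggregating block estimates (Minsker and Strawn, 2017, Passeggeri and Reid, 2022); see Steinke and Steinke (2025) for a counterpart in differential privacy. Medians of blocks lose information. With a fraction $\epsilon$ of outliers, the median of means can have bias of order $\epsilon^{2/3}$ for light-tailed data, whatever the number of blocks (de Juan and Mazuelas, 2025). For a mean, Winsorizing the observations avoids this loss (Lugosi and Mendelson, 2021), but a general statistic comes with no summands to Winsorize.

An example shows how to find such summands. Take the mean, with $n=200$ and $m=20$. One outlier enters 10% of the blocks, so it destroys every quantile above the level 0.9. Suppose that we see only the subsample means, and regress the subsample totals on the indicators of which observations were drawn. The coefficients are the observations themselves, and we can Winsorize them before resampling, as in Singh (1998). For a general asymptotically linear statistic this regression holds only approximately, and it can be arbitrarily wrong on blocks that contain an outlier. We prove that its least absolute deviations fit still recovers the influence values, outside a small set of observations.

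The paper proceeds as follows. Section 2.1 defines the robust quantile and derives its breakdown point. Section 2.2 proves consistency and bounds the effect of contamination, for statistics with a limit law and a polynomial rate. Section 2.3 contains the recovery theorem, which is our main technical result, and applies it to asymptotically linear statistics. Section 2.4 treats degenerate statistics, and Section 2.5 gives lower bounds. Section 3 revisits the two examples of CST, and Section 4 concludes.

## 2 Quantile Breakdown Point and Robust Subsampling

Let $X=(X_1,\dots,X_n)$ be a sample in an arbitrary measurable space. Let $T$ be a real, measurable, symmetric statistic, defined on all samples of size at least $d$, where $d<n$. Typically $d=1$ for location, and $d$ is the number of regressors in a regression. We write $X_I$ for the subsample indexed by $I$, and $T_j=T(X_1,\dots,X_j)$.

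Let $\mathcal N_k=\mathcal N_k(X)$ be the set of samples that differ from $X$ in at most $k$ positions. Every procedure is computed from an observed sample $Z\in\mathcal N_k$. For $d\le m<n$, let $I$ be uniform among the $m$-subsets of $\{1,\dots,n\}$ under $P^*$. The classical quantile is $Q^*_{t,n,m}=\inf\{x:P^*[T(Z_I)\le x]\ge t\}$.

**Definition 1** *The breakdown point at $X$ of a real function $Q$ of the sample is*
$$\frac1n\min\Big\{k:\sup_{Z\in\mathcal N_k}|Q(Z)|=\infty\Big\}.\tag{1}$$

Divergence in either direction counts, so lower bounds on (1) also apply to upper breakdown points. The formula of CST for the upper breakdown point of $Q^*_{t,n,m}$ is
$$b_{t,n,m}=\inf\{p\in[1/n,b]:np\in\mathbb N,\ P[X(n,m,p)<mb]<t\},\tag{2}$$
where $X(n,m,p)$ is hypergeometric with parameters $n$, $np$ and $m$. For large $m$ and small $m/n$, it is close to $b-z_t\sqrt{b(1-b)/m}$, with $z_t$ the standard normal quantile.

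### 2.1 Explicit Breakdown Point Formula for Robust Quantiles

The leading term $b$ cannot be raised by a better use of the same subsample statistics.

**Proposition 2** *Let $0<b<\epsilon<1/2$ and $m=m_n\to\infty$. Let $\Phi_n$ be a measurable function of $T(Z)$ and $(T(Z_I))_{|I|=m}$ that increases by $a$ when $a$ is added to all its arguments. Suppose that, for large $n$, $\Phi_n$ has breakdown point above $\epsilon$ at all samples whenever $T$ has breakdown point at least $b$ at all samples. Then, for one such $T$ and some iid data, $\sqrt n\,T_n$ is asymptotically normal but $\Phi_n\to\infty$ in probability.*

We therefore use several block sizes. For a function $\varphi$ of $d$-subsets, the repeated median of Siegel (1982) is
$$\operatorname{RM}\varphi=\operatorname*{med}_{i_1}\ \operatorname*{med}_{i_2\ne i_1}\cdots\operatorname*{med}_{i_d\notin\{i_1,\dots,i_{d-1}\}}\varphi(\{i_1,\dots,i_d\}).$$
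Let $\operatorname{clip}(x;a,\Delta)$ denote the point of $[a-\Delta,a+\Delta]$ nearest to $x$.

**Definition 3** *Fix $\beta,\lambda_n,\tau_m>0$, $s_0\ge0$, an integer outlier budget $1\le r\le n$, and an initial estimate $\hat\theta$, by default $T(Z)$.*

*(i) From the blocks of size $d$, compute $\mu=\operatorname{RM}T(Z_I)$ and $s=s_0+\operatorname{RM}|T(Z_I)-\mu|$.*

*(ii) Let $m_j=2^jd$, and let $j_n$ be the largest $j\ge1$ with $m_j\le n/(4r)$, or $0$ if there is none. Put $\hat\theta_j=Q^*_{1/2,n,m_j}$ for $1\le j\le j_n$, and $\hat\theta_{j_n+1}=\hat\theta$. Define*
$$\tilde\theta_0=\mu,\qquad\tilde\theta_j=\operatorname{clip}(\hat\theta_j;\tilde\theta_{j-1},\lambda_ns2^{-j\beta}),\qquad\tilde\theta=\tilde\theta_{j_n+1}.\tag{3}$$

*(iii) Take a root $W^*$, by default $\tau_m(T(Z_I)-\tilde\theta)$ with $|I|=m$. Let $L^R_{n,m}$ be the distribution function of $\operatorname{clip}(W^*;0,\lambda_ns)$ under $P^*$, and let $c_{n,m}(t)$ be its $t$-quantile. The robust subsampling quantile is $Q^R_{t,n,m}=\tilde\theta+c_{n,m}(t)/\tau_m$.*

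The comparison of successive scales in (3) follows the idea of Lepski (1990). For all choices of $\hat\theta$ and $W^*$ in Section 2, adding a constant to all values of $T$ adds it to $Q^R_{t,n,m}$. If $s_0=0$, the quantile is also equivariant under positive rescaling.

**Theorem 4**

1. *For every $T$, $X$, $m$ and $t\in(0,1)$, and all choices in Definition 3, the breakdown points of $\tilde\theta$, $c_{n,m}(t)$ and $Q^R_{t,n,m}$ are at least*
$$b^R_n=\frac{\lfloor (n-d)/2\rfloor+1}{n}.\tag{4}$$
2. *Let $X_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, with any $d$ of the $x_i$ linearly independent, and let $e\ne0$. Call a function of the sample equivariant if adding $x_i'g$ to every $y_i$ adds $e'g$ to its value. No equivariant function has breakdown point above (4). If $T$ and $\hat\theta$ are equivariant and $W^*$ is invariant, the breakdown point of $Q^R_{t,n,m}$ equals (4).*

Location is the case $d=1$, $x_i=1$. Formula (4) contains neither $t$, $m$ nor $b$, and it tends to $1/2$ even for the mean or least squares. Its proof is a short consequence of Siegel's argument and of the standard equivariance bound (Rousseeuw and Leroy, 1987). The substance lies in the next theorems, which show that the same procedure gives accurate inference.

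### 2.2 Consistency and Stability for General Statistics

From now on the $X_i$ are iid with law $H$, and $d$ is fixed. The numbers $k$, $r$ and $m$ may depend on $n$. Suprema over $\mathcal N_k$ are understood in outer probability. They allow the positions and values of the outliers to depend on all the data.

(A1) $\tau_n(T_n-\theta)$ converges in law to a distribution function $J$, and $n^\beta=O(\tau_n)$. Moreover $m\to\infty$, $m/n\to0$ and $\tau_m/\tau_n\to0$.

(A2) $\lambda_n\to\infty$, and either $s_0>0$ is fixed or the law of $T_d$ has no atoms.

Apart from the polynomial rate, (A1) is the usual condition for classical subsampling. The user can always arrange (A2), and $\lambda_n$ may grow arbitrarily slowly.

**Definition 5** *The procedure is exact under $k$ outliers if, in probability and at every continuity point $x$ of $J$,*
$$\tau_n\sup_{\mathcal N_k}|\tilde\theta-T_n|\to0,\qquad\sup_{\mathcal N_k}|L^R_{n,m}(x)-J(x)|\to0.\tag{5}$$

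Suppose that $J$ is continuous and strictly increasing at its $t$-quantile. Then (5) gives $c_{n,m}(t)\to J^{-1}(t)$ and $P[\tau_n(\tilde\theta-\theta)\le c_{n,m}(t)]\to t$, however the outliers are chosen. The confidence limit differs by $o_P(1/\tau_n)$ from the one that classical subsampling would give on the clean sample.

**Theorem 6** *Assume (A1) and (A2), use the default root, and put $k'=\max(k,r)$.*

1. *If $k\le\epsilon n$ for a fixed $\epsilon<1/2$, then*
$$\sup_{\mathcal N_k}|\tilde\theta-\theta|=O_P\big(\lambda_n(k'/n)^\beta\big),\qquad\sup_{\mathcal N_k}\sup_t|c_{n,m}(t)|=O_P(\lambda_n).$$
2. *If $\lambda_n\tau_m(k'/n)^\beta\to0$, the second limit in (5) holds.*
3. *If $k\le r$, $km/n\to0$ and $\tau_n\sup_{\mathcal N_k}|\hat\theta-T_n|=o_P(1)$, the procedure is exact under $k$ outliers.*
4. *If $Z=X$ and $\hat\theta=T_n$, then for each $t\in(0,1)$, with probability tending to one, $\tilde\theta=T_n$ and $Q^R_{t,n,m}=Q^*_{t,n,m}$.*

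By statement 4, passing from (2) to (4) costs nothing asymptotically.

Some diverging factor is unavoidable in statement 1. Shifting each observation by $M$ with probability $\epsilon/2$ moves the population mean by $M\epsilon/2$, and the shifted sample lies in $\mathcal N_{\epsilon n}$ with probability tending to one. An estimator of the mean that is consistent for every $M$ thus has unbounded worst-case error.

### 2.3 Robust Subsampling for Asymptotically Linear Statistics

Statement 2 needs $km/n\to0$, so that almost all blocks are clean. Statement 3 needs a very accurate initial estimate. The next construction removes the first requirement and meets the second.

For $n\ge8r$, let $p=1/(8r)$ and $\ell=np$. Under $P_r$, the random set $S$ contains each index independently with probability $p$. For $u\in\mathbb R^n$, let $u(S)=\sum_{i\in S}u_i$, let $\bar u$ be the average of $u$, and let $M_r(u)$ be the sum of the $r$ largest $|u_i|$.

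**Definition 7** *Given a real function $f$ of subsets of $\{1,\dots,n\}$, let*
$$\hat u\in\arg\min_{u\in\mathbb R^n}E_r|f(S)-u(S)|.\tag{6}$$
*The pseudo-values $v_i$ of $f$ are the $\hat u_i$ Winsorized at the order statistics $\hat u_{(3r+1)}$ and $\hat u_{(n-3r)}$. We write $\mathcal W[f]=\bar v$.*

The minimizers form a nonempty compact polytope, and we select its barycenter to preserve equivariance. Efron (1990) regresses resampled statistics on resampling frequencies by least squares, and Hinkley and Wang (1980) trim jackknife pseudo-values. The use of absolute deviations to correct gross errors is familiar from Candès and Tao (2005). Here the errors can cover every equation that involves a given unknown, so some coordinates cannot be recovered. The next theorem, which is deterministic, shows that the damage does not spread.

**Theorem 8** *Let $y\in\mathbb R^n$, $\rho\ge0$, and let $O$ be a set of at most $r$ indices. Suppose that*
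$$P_r\big[S\cap O=\emptyset,\ |f(S)-y(S)|>\ell\rho\big]\le1/5000.\tag{7}$$
*Then, for every $\theta\in\mathbb R$ and an absolute constant $C$,*
$$|\bar v-\bar y|\le C\Big(\rho+\frac{M_r(y-\theta)}n\Big),\qquad\frac1n\sum_{i=1}^n(v_i-y_i)^2\le C\Big(\ell\rho^2+\frac{M_r((y-\theta)^2)}n\Big),\tag{8}$$
*where operations on $y$ are coordinatewise.*

Nothing is assumed about $f$ on sets that meet $O$, or on the exceptional sets in (7). We apply the theorem under the following condition.

(A3) $T_j=\theta+j^{-1}\sum_{i\le j}\psi(X_i)+R_j$, with $E\psi(X_1)=0$, $0<E\psi(X_1)^2<\infty$ and $R_j=o_P(j^{-1/2})$.

Set $T(Z_S)=\mu$ when $|S|<d$. Let $v$ be the pseudo-values of $f(S)=|S|T(Z_S)$. In Definition 3, take
$$\tau_n=\sqrt n,\qquad\beta=\frac12,\qquad\hat\theta=\bar v,\qquad W^*=\sqrt m\Big(\frac1m\sum_{i\in I}v_i-\bar v\Big).\tag{9}$$

**Theorem 9** *Assume (A2) and (A3), and use (9). Let $r=o(n)$, $m\to\infty$ and $m/n\to0$.*

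1. *The second limit in (5) holds with $k=r$. With probability tending to one, $\tilde\theta=\hat\theta$ on all of $\mathcal N_r$.*
2. *If $r$ is bounded, the procedure is exact under $r$ outliers.*
3. *Let $\gamma\in(1/2,1]$ and $q=1/(1-\gamma)\in(2,\infty]$. If $\psi(X_1)\in L^q$ and $R_j=O_P(j^{-\gamma})$, then*
$$\sup_{\mathcal N_r}|\tilde\theta-T_n|=O_P\big((r/n)^\gamma\big).$$
*The procedure is then exact under $r$ outliers if $r=o(n^{1-1/(2\gamma)})$.*

Statement 1 holds even when $rm/n\to\infty$, so that almost every block contains outliers. In contrast to the robust subsampling of CST, no estimating function or derivative is used, and $\psi$ may be unknown and unbounded. For bounded $\psi$ and a remainder of order $1/j$, intervals are asymptotically unaffected by $o(\sqrt n)$ outliers.

### 2.4 Robust Subsampling for Degenerate Statistics

We now turn to a class with nonnormal limits, for which the ordinary bootstrap typically fails.

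(A4) $T_j=\theta+j^{-2}\sum_{i,l\le j}h(X_i,X_l)+R_j$, where $h$ is symmetric, $E[h(X_1,X_2)\mid X_1]=0$, and $h(X_1,X_2)$ is not almost surely zero. For some $\gamma\in(1/2,1)$ and $q=1/(1-\gamma)$, both $h(X_1,X_2)$ and $h(X_1,X_1)$ are in $L^q$, and $R_j=O_P(j^{-\gamma-1/2})$.

Then $n(T_n-\theta)$ converges in law to a shifted weighted sum of centered chi-squared variables (Serfling, 1980, Sections 5.5 and 6.4). We polarize the statistic and apply Definition 7 twice. With $f(S)=|S|^2T(Z_S)$, put
$$F(S,S')=\tfrac12\big[f(S\cup S')+f(S\cap S')-f(S\setminus S')-f(S'\setminus S)\big],$$
$$G(S)=\mathcal W[F(S,\cdot)],\qquad\hat\theta=\mathcal W[G].\tag{10}$$

**Theorem 10** *Assume (A2) and (A4). Use (10), the default root, $\tau_n=n$ and $\beta=1$. Let $r=o(n^{(2\gamma-1)/(2\gamma+1)})$, $m\to\infty$ and $rm/n\to0$. Then*
$$\sup_{\mathcal N_r}|\tilde\theta-T_n|=O_P\big((r/n)^{\gamma+1/2}\big),$$
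*and the procedure is exact under $r$ outliers.*

The kernel need not be known. The condition $rm/n\to0$ is automatic when $m=O(n^{2/3})$.

### 2.5 Optimality of the Exponents

Let $X_i=(U_i,V_i)$ and $T=T^0(U)+\max_iV_i$, where $T^0$ estimates $\theta^0$ under a fixed law of $U$. For $a>0$, let $\mathcal H_a$ contain the laws under which $V$ is bounded and independent of $U$, and its upper endpoint $v^+$ satisfies $v^+-\max_{i\le j}V_i=O_P(j^{-a})$. The parameter is $\theta=\theta^0+v^+$.

**Theorem 11** *Let $\pi>1/2$ and $1\le k=o(n)$. No sequence of estimators $\check\theta$ satisfies, for all $H\in\mathcal H_a$ and $\varepsilon>0$,*
$$\liminf_nP\Big[\sup_{\mathcal N_k}|\check\theta-\theta|\le\varepsilon(k/n)^a\Big]\ge\pi.\tag{11}$$

Take $U$ uniform on $[-1,1]$, and consider three choices.

- With $T^0=\min_i|U_i|^\beta$ and any $a>\beta$, every law in $\mathcal H_a$ satisfies (A1) with $\tau_n=n^\beta$.
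- With $T^0=\bar U$ and $a=\gamma$, every law satisfies the conditions of statement 3 of Theorem 9.
- With $T^0=\bar U^2$ and $a=\gamma+1/2$, every law satisfies (A4).

Thus none of the three error exponents can be increased. Moreover, suppose that $r=o(n)$ exceeds the threshold of Theorem 9 or 10 by a diverging factor. Applying Theorem 11 to midpoints shows that no interval has, throughout the class, length $O_P(1/\tau_n)$ and a fixed asymptotic level above $1/2$ under $r$ outliers. These bounds concern the classes defined by our assumptions. A particular statistic may tolerate more outliers.

## 3 Examples and Numerical Comparison

### 3.1 Squared Mean

Let $T_n=\bar X^2$ with standard normal data. One outlier breaks this statistic, whereas (4) holds with $d=1$. Assumption (A4) holds with $h(x,x')=xx'$, $R_j=0$ and any $\gamma<1$. By Theorem 10, the procedure is exact under $r=\lfloor n^\kappa\rfloor$ outliers for any $0<\kappa<1/3$, provided that $m\to\infty$ and $m=O(n^{2/3})$.

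### 3.2 Linear Regression

Let $y_i=x_i'\eta+u_i$, with $E[x_iu_i]=0$, $\Sigma=E[x_ix_i']$ nonsingular, $E\|x_i\|^4<\infty$ and $E\|x_iu_i\|^q<\infty$ for some finite $q>2$. Let $T=e'\hat\eta$, where $\hat\eta$ is the minimum norm least squares estimate, and take $s_0>0$. Suppose that $\psi=e'\Sigma^{-1}xu$ has positive variance. The remainder is $e'(\hat\Sigma^{-1}-\Sigma^{-1})\overline{xu}=O_P(1/j)$. Theorem 9 gives exactness under
$$r=o\big(n^{(q-2)/(2q-2)}\big)$$
outliers, which may be leverage points. At designs in general position, the same procedure has breakdown point exactly (4).

For the boundary problem, let $T=\max(0,e'\hat\eta)$ and $e'\eta=0$. Use the default root and the initial estimate $\max(0,\bar v)$, with $\bar v$ computed from $e'\hat\eta$. Since $\max(0,\cdot)$ is Lipschitz, statement 3 of Theorem 6 gives exactness for the same $r$ when $rm/n\to0$.

| | $n=40$ | $n=80$ | $n=120$ |
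|---|---|---|---|
| Classical subsampling, $b=.25$ | .0750 | .0625 | .0583 |
| Classical subsampling, $b=.5$ | .2000 | .1750 | .1667 |
| Formula (4), any statistic with $d=1$ | .5000 | .5000 | .5000 |
| Robust subsampling of CST, MM-regression, $d=3$ | $\min(b,.4500)$ | $\min(b,.4125)$ | $\min(b,.4083)$ |
| Formula (4), any statistic with $d=3$ | .4750 | .4875 | .4917 |

Table 1: **Quantile breakdown points for $m=10$ and $t=.99$.** Rows 1, 2 and 4 are the values reported in Tables 1 and 3 of CST.

## 4 Concluding Remarks

A high quantile breakdown point requires neither a robust statistic, nor large blocks, nor moderate levels. For first- and second-order statistics satisfying our conditions, subsample values also suffice to reconstruct the clean confidence interval under polynomially many outliers. Our limit theorems are pointwise in $H$ and concern iid data. Like (2), the results refer to complete enumeration of the subsamples. We have not studied Monte Carlo approximations or the finite-sample choice of $r$ and $\lambda_n$.

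## Appendix: Proofs

**Proof of Proposition 2.** Take observations $(U,V)\in[-1,1]\times[0,\infty)$. Let $V_{[I]}$ be the $\lceil b|I|\rceil$-th largest $V_i$ in $I$. For integers $K_j$ chosen below, put
$$T'(X_I)=\bar U_I-V_{[I]},\qquad T(X_I)=\bar U_I+K_{|I|}(1-V_{[I]}).$$
Both statistics have breakdown point at least $b$. Let $U$ be uniform, and let $V$ be an independent Bernoulli variable with mean in $(b,\epsilon)$. The event $\Omega_n=\{\lceil nb\rceil\le\sum_iV_i\le\epsilon n\}$ has probability tending to one, and on it $T_n=\bar U$. Hence $\sqrt n\,T_n$ is asymptotically normal, whatever the $K_j$.

Let $B_n$ be the supremum over $K\in\mathbb N$ of $|\Phi_n|$, computed from $T'$ and the sample $(U_i,KV_i)_{i\le n}$. On $\Omega_n$ these samples differ from $(U_i,0)_{i\le n}$ in at most $\epsilon n$ positions, so $B_n<\infty$ for large $n$. Also on $\Omega_n$, the arguments of $\Phi_n$ for $T$ at $X$ exceed by $K_m$ those for $T'$ at $(U_i,K_mV_i)_{i\le n}$. Thus $\Phi_n\ge K_m-B_n$.

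The variable $B_n$ does not depend on the $K_j$, and each block size $m$ occurs for finitely many $n$. We can therefore choose $K_m\ge m$ with $P[K_m/2<B_n<\infty]\le1/n$ for all these $n$. Then $\Phi_n\to\infty$ in probability. ■

**Proof of Theorem 4.** If a median is at least $x$, then so are at least half of its arguments. Apply this at each of the $d$ levels of the repeated median, discarding each time the at most $k$ replaced indices. If $2k<n-d+1$, a fraction at least
$$\pi_k=\Big(\frac12-\frac k{n-d+1}\Big)^d>0\tag{12}$$
of all $d$-subsets contain no replaced index and satisfy $\varphi\ge\operatorname{RM}\varphi$. The same holds for $\varphi\le\operatorname{RM}\varphi$.

Hence, for $k\le\lfloor(n-d)/2\rfloor$, $\mu$ lies between the smallest and the largest $T(X_I)$ with $|I|=d$, and $s-s_0$ is at most their difference. Statement 1 follows from $|\tilde\theta-\mu|\le\lambda_ns/(2^\beta-1)$ and $|c_{n,m}(t)|\le\lambda_ns$.

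For statement 2, expand $e$ in the basis $x_1,\dots,x_d$. After relabeling, the coefficient of $x_d$ is nonzero, so some $g$ satisfies $x_1'g=\dots=x_{d-1}'g=0$ and $e'g\ne0$. Split the other $n-d+1$ indices into two groups of size at most $\lfloor(n-d)/2\rfloor+1$. Form one sample by adding $Kx_i'g$ to $y_i$ in the first group, and another by subtracting it in the second group. The values of an equivariant function at these samples differ by $Ke'g$, so they cannot both stay bounded as $K\to\infty$. Finally, $Q^R_{t,n,m}$ is equivariant under the stated conditions. ■

**Proof of Theorem 6.** We use the fact that a U-statistic of order $m$ has variance at most $m/n$ times the variance of its kernel (Hoeffding, 1948).

*Step 1: the repeated medians.* For $k\le\epsilon n$ and large $n$, (12) is at least a constant $\pi_0>0$. If fewer than a fraction $\pi_0$ of the $d$-subsets have $|T(X_I)-\theta|>K$, then $|\mu-\theta|\le K$ and $s\le s_0+2K$ on $\mathcal N_{\epsilon n}$. By Markov's inequality, this premise fails with probability at most $P[|T_d-\theta|>K]/\pi_0$.

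If $s\le x$ at some $Z\in\mathcal N_{\epsilon n}$, then a fraction at least $\pi_0^2$ of the pairs of $d$-subsets satisfy $|T(X_I)-T(X_{I'})|\le2x$. The expected fraction is at most $P[|T_d-T_d'|\le2x]+d^2/n$, where $T_d'$ is an independent copy of $T_d$. When $T_d$ has no atoms, the first term vanishes as $x\to0$. In either case of (A2), therefore,
$$\sup_{\mathcal N_{\epsilon n}}(|\mu|+s)=O_P(1),\qquad\inf_{\mathcal N_{\epsilon n}}\lambda_ns\to\infty\ \text{ in probability}.\tag{13}$$

*Step 2: the recursion.* By (A1), $\delta_K=\sup_jP[|T_{m_j}-\theta|>K2^{-j\beta}]\to0$ as $K\to\infty$. Let $D_j$ be the fraction of $m_j$-subsets with $|T(X_I)-\theta|>K2^{-j\beta}$. If $\delta_K\le1/8$, Chebyshev's inequality gives
$$P[D_j\ge1/4\text{ for some }1\le j\le j_n]\le64\,\delta_K\sum_{j=1}^{j_n}\frac{m_j}n\le32\,\delta_K.$$
Work on the event where all $D_j<1/4$, and where $|\mu-\theta|\le K$ and $\lambda_ns\ge(1+2^\beta)K$ on $\mathcal N_{\epsilon n}$. For $K$ and then $n$ large, its probability is arbitrarily close to one.

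Let $j^*\le j_n$ be the largest $j\ge1$ with $m_j\le n/(4k')$, or $0$ if there is none. Then $2^{-j^*}\le8dk'/n$. For $Z\in\mathcal N_k$ and $1\le j\le j^*$, at most a quarter of the $m_j$-subsets contain a replaced index, so $|\hat\theta_j-\theta|\le K2^{-j\beta}$. By induction, no clipping occurs in (3) up to step $j^*$. Consequently
$$|\tilde\theta-\theta|\le K2^{-j^*\beta}+\lambda_ns\sum_{j>j^*}2^{-j\beta}.$$
With (13), this proves statement 1.

If $k\le r$, then $j^*=j_n$. Since $r/n\le2^{-j_n}$ and $\lambda_ns$ diverges, we also obtain the following fact, for $k\le\min(r,\epsilon n)$:
$$\sup_{\mathcal N_k}|\hat\theta-\theta|=O_P\big((r/n)^\beta\big)\quad\Longrightarrow\quad P[\tilde\theta=\hat\theta\text{ on }\mathcal N_k]\to1.\tag{14}$$
Neither (13) nor (14) involves the root.

*Step 3: the distribution function.* By the variance bound, $P^*[\tau_m(T(X_I)-\theta)\le x]\to J(x)$ in probability at continuity points. Replacing $X$ by $Z\in\mathcal N_k$ changes this quantity by at most $km/n$. Clipping does not change a distribution function at $x$ once $\lambda_ns>|x|$. So the second limit in (5) holds whenever $km/n\to0$ and $\tau_m\sup_{\mathcal N_k}|\tilde\theta-\theta|=o_P(1)$.

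In statement 2, these two conditions follow from $m^\beta=O(\tau_m)$ and statement 1. In statement 3, we have $\sup_{\mathcal N_k}|\hat\theta-\theta|=O_P(1/\tau_n)$. Thus (14) applies, and $\tau_m/\tau_n\to0$ completes the argument. For statement 4, (14) with $k=0$ gives $\tilde\theta=T_n$ with probability tending to one. The $t$-quantile of the unclipped root is then the classical critical value. It is $O_P(1)$, so by (13) it is unclipped with probability tending to one. ■

The next lemma is an explicit form of a known type of lower bound for sums of independent variables; see Johnson and Schechtman (1989). Write $\xi_i=\mathbb I\{i\in S\}$ and $\|g\|=\max\{\max_i|g_i|,(p\sum_ig_i^2)^{1/2}\}$.

**Lemma 12** *For all $w,g\in\mathbb R^n$, $\ p\sum_i|w_ig_i|\le4\|g\|\,E_r|w(S)|$.*

**Proof.** We may assume $\|g\|=1/2$ and $w_ig_i\ge0$. Let $\zeta_i=\xi_i-\xi_i'$, where $\xi'$ is an independent copy of $\xi$. By independence and symmetry,
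$$E\Big[\zeta_i\sin\sum_l\zeta_lg_l\Big]=2p(1-p)\sin g_i\prod_{l\ne i}\big(1-2p(1-p)(1-\cos g_l)\big).$$
The product is at least $1-p\sum_lg_l^2\ge3/4$. Moreover $1-p\ge3/4$ and $|\sin g_i|\ge0.95|g_i|$. Hence
$$2E_r|w(S)|\ge E\Big[\sum_iw_i\zeta_i\,\sin\sum_l\zeta_lg_l\Big]\ge p\sum_iw_ig_i.\qquad■$$

**Proof of Theorem 8.** Write $P,E$ for $P_r,E_r$, and put $\delta=1/5000$. For a function $\phi$ of $S$, let $g_i(\phi)=E[\phi\mid\xi_i=1]-E\phi$. Bessel's inequality for the orthonormal variables $(\xi_i-p)/\sqrt{p(1-p)}$ gives
$$p\sum_ig_i(\phi)^2\le E\phi^2.\tag{15}$$

*Step 1: the exceptional indices.* Let $\mathcal E$ be the event in (7). By (15), at most $625\delta/p=r$ indices satisfy $g_i(\mathbb I_{\mathcal E})>1/25$. Let $B$ consist of these indices and those of $O$, so that $|B|\le2r$. Define
$$w_i=(\hat u_i-y_i)\mathbb I\{i\notin B\},\qquad\nu=E|w(S)|,\qquad\mathcal F=\mathcal E\cup\{S\cap B\ne\emptyset\}.$$

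*Step 2: $\mathcal F$ carries less than half of $\nu$.* Since $w$ vanishes on $B$, $w(S)$ is independent of $S\cap B$. Therefore
$$E\big[|w(S)|\,\mathbb I\{S\cap B\ne\emptyset\}\big]\le p|B|\nu\le\nu/4.$$
Now take $\phi=\operatorname{sign}(w(S))\mathbb I_{\mathcal E}$. For $i\notin B$,
$$|g_i(\phi)|\le P[\mathcal E\mid\xi_i=1]+P[\mathcal E]\le1/25+2\delta=0.0404.$$
By (15), $(p\sum_ig_i(\phi)^2)^{1/2}\le\sqrt\delta<0.0404$. Lemma 12, applied to the restriction of $g(\phi)$ to the complement of $B$, yields
$$E\big[|w(S)|\,\mathbb I_{\mathcal E}\big]=E\phi\,Ew(S)+p\sum_{i\notin B}w_ig_i(\phi)\le(\delta+0.1616)\nu\le\nu/6.$$
Thus $E[|w(S)|\,\mathbb I_{\mathcal F}]\le5\nu/12$.

*Step 3: optimality of $\hat u$.* Compare $\hat u$ with $\hat u-w$ in (6). The difference
$$|f(S)-\hat u(S)|-|f(S)-\hat u(S)+w(S)|$$
has nonpositive expectation, and it is always at least $-|w(S)|$. Outside $\mathcal F$ we have $\hat u(S)=y(S)+w(S)$ and $|f(S)-y(S)|\le\ell\rho$, so there it is at least $|w(S)|-2\ell\rho$. Hence $0\ge\nu-2(5\nu/12)-2\ell\rho$, that is,
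$$\nu\le12\ell\rho.$$

It follows that $|\sum_iw_i|\le\nu/p\le12n\rho$. Let $A_1$ index the $8r=1/p$ largest $|w_i|$. Lemma 12 with $g=\mathbb I_{A_1}$ gives $p\sum_{A_1}|w_i|\le4\nu$. So $M_r(w)\le48n\rho$, and $|w_i|\le4\nu$ outside $A_1$.

Put $\omega^2=p\sum_{i\notin A_1}w_i^2$. Lemma 12 with $g=w\mathbb I_{A_1^c}$ gives $\omega^2\le4\nu\max(4\nu,\omega)$. Therefore $\omega\le4\nu$, and
$$\sum_{i\notin A_1}w_i^2\le48^2n\ell\rho^2.\tag{16}$$

*Step 4: Winsorization.* Subtracting $\theta$ from $y$, $\hat u$ and $v$, assume $\theta=0$. Let $z=y+w$, which equals $\hat u$ outside $B$, and let $M=M_r(z)\le M_r(y)+48n\rho$.

At least $3r+1$ indices have $\hat u_i\ge\hat u_{(n-3r)}$, and more than $r$ of them lie outside $B$. Hence $\hat u_{(n-3r)}\le M/r$. Likewise $\hat u_{(3r+1)}\ge-M/r$, so $|v_i|\le M/r$ for all $i$.

We have $v_i=z_i$ outside a set $A_2$ of at most $6r+2r$ indices. Thus $|\sum_i(v_i-z_i)|\le16M$, and
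$$|\bar v-\bar y|\le12\rho+16M/n.$$
This is the first bound in (8). Next, $A=A_1\cup A_2$ has at most $16r$ elements, so
$$\sum_{i\in A}(v_i-y_i)^2\le32M^2/r+32M_r(y^2).$$
By the Cauchy–Schwarz inequality and $n/r=8\ell$, we have $M^2/r\le2M_r(y^2)+16\cdot48^2n\ell\rho^2$. Outside $A$, $v_i-y_i=w_i$, and (16) completes the second bound. ■

**Proof of Theorem 9.** Assumption (A1) holds with a normal limit, and $\ell\to\infty$. Let $y_i=\theta+\psi(X_i)$, and let $R(X_S)$ be the remainder for the subsample $X_S$. For $Z\in\mathcal N_r$, let $O$ be the set of replaced indices. If $|S|\ge d$ and $S\cap O=\emptyset$, then $f(S)-y(S)=|S|R(X_S)$.

Under the joint law of the independent pair $(X,S)$, we have $|S|/\ell\to1$ in probability and $|S|R(X_S)=o_P(\sqrt\ell)$. So, for some $\rho=o(\ell^{-1/2})$, the event
$$\{|S|<d\}\cup\{|S||R(X_S)|>\ell\rho\}$$
has vanishing probability. By Markov's inequality, its conditional probability given $X$ is at most $1/5000$ with probability tending to one. This event does not involve $Z$, so (7) then holds simultaneously for all $Z\in\mathcal N_r$.

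For every $K$,
$$\frac{M_r((y-\theta)^2)}n\le\frac{Kr}n+\frac1n\sum_i\psi(X_i)^2\,\mathbb I\{\psi(X_i)^2>K\},$$
so the left side is $o_P(1)$. The Cauchy–Schwarz inequality then gives $M_r(y-\theta)/n=o_P(\sqrt{r/n})$. By Theorem 8,
$$\sup_{\mathcal N_r}|\bar v-\bar y|=o_P(\sqrt{r/n}),\qquad\sup_{\mathcal N_r}\frac1n\sum_i(v_i-y_i)^2=o_P(1).\tag{17}$$
Since $\bar y-\theta=O_P(n^{-1/2})$, (14) shows that $\tilde\theta=\hat\theta$ on $\mathcal N_r$ with probability tending to one.

Under $P^*$, the difference between $W^*$ and $\sqrt m(m^{-1}\sum_{i\in I}y_i-\bar y)$ has second moment at most $n^{-1}\sum_i(v_i-y_i)^2$. The latter root is the classical one for a mean, and its distribution converges to $J$ as in Step 3 of the proof of Theorem 6. With (17) and (13), this proves statement 1. Statement 2 follows from (17) and $T_n-\bar y=o_P(n^{-1/2})$.

For statement 3, the same argument gives (7) with $\rho=K\ell^{-\gamma}$, with probability arbitrarily close to one for $K$ and $n$ large. Hölder's inequality gives, for any $u\in\mathbb R^n$,
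$$\frac{M_r(u)}n\le\Big(\frac rn\Big)^\gamma\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q},\tag{18}$$
with the maximum norm if $q=\infty$. Hence $\sup_{\mathcal N_r}|\bar v-\bar y|=O_P((r/n)^\gamma)$, while $T_n-\bar y=O_P(n^{-\gamma})$. The condition on $r$ is equivalent to $\sqrt n(r/n)^\gamma\to0$. ■

**Proof of Theorem 10.** Let $h(A,A')=\sum_{i\in A,l\in A'}h(X_i,X_l)$ and $Y(A,A')=\theta|A||A'|+h(A,A')$. Expanding over the disjoint sets $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ shows that the polarization defining $F$ maps the function $A\mapsto Y(A,A)$ to $Y(S,S')$.

Given $X_l$, the terms of $h(A,\{l\})$ with $i\ne l$ are independent and centered. The Marcinkiewicz–Zygmund inequality therefore gives, for fixed $A$,
$$E|h(A,\{l\})|^q\le C'|A|^{q/2},\tag{19}$$
where $C'$ depends only on $q$, $h$ and $H$.

Draw $S$ and $S'$ from $P_r$, independently of each other and of $X$. Since $r=o(\sqrt n)$, we have $np^2\to\infty$. With probability tending to one, the four sets in $F$ thus have sizes between $d$ and $4\ell$. Let $F^X$ be $F$ computed from the clean sample. By (A4), under the joint law,
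$$F^X(S,S')-Y(S,S')=O_P(\ell^{3/2-\gamma}).$$

Call a pair $(S,S')$ bad if one of its four sets has size below $d$, or if this difference exceeds $K\ell^{3/2-\gamma}$ in absolute value. Call $S$ bad if the $P_r$-probability that $S'$ makes the pair bad exceeds $1/5000$, or if
$$\Big(\frac1n\sum_l|h(S,\{l\})|^q\Big)^{1/q}>K\sqrt\ell.$$
These notions do not involve $Z$. By (19) and Markov's inequality, the joint probability that $S$ is bad is arbitrarily small for $K$ and $n$ large. By Markov's inequality again, $P_r[S\text{ is bad}]\le1/5000$ with probability arbitrarily close to one. Work on this event, and take $Z\in\mathcal N_r$ with replaced set $O$.

Suppose that $S$ is not bad and is disjoint from $O$. If $S'$ is disjoint from $O$ and the pair is not bad, then $F(S,S')=F^X(S,S')$. So $F(S,\cdot)$ satisfies (7), with $y_l=Y(S,\{l\})$ and $\rho=K\ell^{1/2-\gamma}$. Theorem 8, centered at $\theta|S|$, and (18) give
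$$\Big|G(S)-\sum_{i\in S}y_i'\Big|\le2CK\ell^{1/2-\gamma},\qquad y_i'=\theta+\frac1n\sum_lh(X_i,X_l).$$

Consequently $G$ satisfies (7), with the vector $y'$ and $\rho=2CK\ell^{-1/2-\gamma}$. By (18) and (19), $M_r(y'-\theta)/n=O_P(\ell^{-\gamma}n^{-1/2})$. The average of $y'$ is $T_n-R_n$. A second application of Theorem 8 yields
$$\sup_{\mathcal N_r}|\hat\theta-T_n|=O_P(\ell^{-1/2-\gamma}),$$
which is $o_P(1/n)$ by the condition on $r$. The claims follow from (14) and statement 3 of Theorem 6. ■

**Proof of Theorem 11.** We iterate the usual two-point argument. Suppose that (11) holds. Choose $\kappa\in(0,1)$ with $2\pi-3\kappa>1$, and let $\varepsilon=\kappa^a/3$.

Let $Y$ be uniform on $[0,1]$ and independent of $U$. Given positive numbers with $\delta_0=1$ and $\delta_{l+1}^a\le\delta_l^a/2$, let $H_i$, for $0\le i\le\infty$, be the law of $(U,V)$ with
$$V=\sum_{1\le l\le i}\delta_l^a\,\mathbb I\{Y\le\delta_l\}.$$
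Under each $H_i$ we have $0\le v^+-V\le2Y^a$, so $H_i\in\mathcal H_a$. The corresponding parameters satisfy $\theta_\infty-\theta_i\ge\delta_{i+1}^a$.

We choose the $\delta_l$ recursively. Given $\delta_1,\dots,\delta_i$, take a sample size $n=n_{i+1}>n_i$ and set $\delta_{i+1}=\kappa k/n$. We take $n$ so large that $\delta_{i+1}^a\le\delta_i^a/2$ and that, under $H_i$, $|\check\theta-\theta_i|\le\delta_{i+1}^a/3$ with probability at least $\pi-\kappa$.

Generate samples of size $n_{i+1}$ from $H_i$ and $H_\infty$ with the same copies of $(U,Y)$. They differ only where $Y\le\delta_{i+1}$. By Markov's inequality, they differ in at most $k$ positions with probability at least $1-\kappa$. For large $i$, (11) at $H_\infty$ shows that, with probability at least $\pi-\kappa$, $|\check\theta-\theta_\infty|\le\delta_{i+1}^a/3$ on the whole neighborhood $\mathcal N_k$ of the second sample.

These three events intersect, because $2\pi-3\kappa>1$. On their intersection $\theta_\infty-\theta_i\le2\delta_{i+1}^a/3$, a contradiction. ■
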